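\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{natbib}

\title{A Short Proof of the Convergence Rate\\ of Variational Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(1/k)$ convergence theorem of Guha, Bhattacharya and Pati for boosting with small bandwidth Gaussian mixtures. It uses $\log x\le x-1$, convexity of $1/x$, one Gaussian integral and a telescoping sum. The exponent printed in their theorem contains a substitution error, and the printed inequality is false. We prove the corrected theorem with no added hypothesis, and show that its constant is optimal up to a factor of $32$. As a supplement, we show that a more accurate linear minimization step makes the constant polynomial in the inverse bandwidth. This recovers the printed inequality, at small bandwidths, when the tolerance of that step is set by the printed constant.
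\end{abstract}

\section{INTRODUCTION}

Variational inference replaces an intractable posterior by its best approximation from a tractable family, usually in Kullback--Leibler divergence. Variational boosting, introduced by \citet{guo} and \citet{miller}, takes a family of mixtures and builds the approximation one component at a time. The basic question is how fast the error decreases as components are added.

\citet{loc17} analyze boosting with truncated components as an instance of the algorithm of \citet{fw}, whose rate is controlled by a curvature constant \citep{jaggi}. \citet{loc18} study this curvature without truncation, but give no explicit bound on it. \citet{campbell} exhibit degeneracies for Gaussian components and move to the Hellinger metric, while \citet{dresdner} adapt the step size to local estimates of curvature. \citet{guha} keep the usual divergence and step size, and confine the variances of the Gaussian components to a narrow band. Their main theorem (theorem 2 there) is an explicit $O(1/k)$ rate, uniform in the posterior.

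Theirs is the only proof of this theorem known to us. It imports the convergence theorem of \citet{jaggi} and then estimates the curvature. The estimate takes a second order Taylor expansion, two differentiations under the integral sign, and separate Cauchy--Schwarz arguments for the two directions of the $\chi^2$ divergence. We replace the estimate by the single line \eqref{eq:key}, and the imported theorem by the identity \eqref{eq:split} and its sum. No result from convex optimization is invoked. The ingredients are not new: the reduction to $\chi^2$ divergences between single Gaussians is the idea of \citet{guha}, the inequality $KL\le\chi^2$ is classical, and the recursion we reach is the usual Frank--Wolfe one.

The theorem needs a correction: its exponent $2M^2/((2-c_0)\sigma_n)$ should read $4M^2/((2-c_0)\sigma_n^2)$. Section 3 states and proves the corrected theorem. Section 4, on which that proof does not depend, shows that the correction is unavoidable and gives conditions under which the printed bound does hold.

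\section{BACKGROUND AND TARGET}

Let $\pi_n$ be the posterior density on $\mathbb R^d$ given $n$ observations. The data are held fixed, so $\pi_n$ may be any density. For $M,\sigma_n>0$ and $1<c_0<2$, put
\[
\Gamma_n=\left\{N(\mu,\sigma^2I_d):\ \|\mu\|\le M,\ \sigma_n^2\le\sigma^2\le c_0\sigma_n^2\right\},
\]
and let $\mathcal Q_n$ be the set of finite mixtures of members of $\Gamma_n$. With $KL(a\|b)=\int a\log(a/b)$, the target value is
\[
m_n^*=\inf_{q\in\mathcal Q_n}KL(q\|\pi_n).
\]
We take $m_n^*$ to be finite, since otherwise the optimality gap is undefined. It need not be attained.

Log-densities of members of $\mathcal Q_n$ grow at most quadratically, so $KL(q\|\psi)$ is finite for $q,\psi\in\mathcal Q_n$. Hence
\begin{equation}\label{eq:gibbs}
\int q\log\frac{\psi}{\pi_n}=KL(q\|\pi_n)-KL(q\|\psi)\le KL(q\|\pi_n),
\end{equation}
where the integral is well defined in $(-\infty,\infty]$ and is linear in $q$. The curvature is
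\[
\mathcal C_n=\sup\left\{\frac{2}{\gamma^2}\,KL\big((1-\gamma)\psi+\gamma\phi\,\big\|\,\psi\big):\ \psi\in\mathcal Q_n,\ \phi\in\Gamma_n,\ 0<\gamma\le1\right\}.
\]
This is the constant of \citet{guha}: the Bregman divergence in their definition is $KL(q\|\pi_n)-\int q\log(\psi/\pi_n)$, which equals $KL(q\|\psi)$ by \eqref{eq:gibbs}.

\section{CONVERGENCE ANALYSIS OF THE ALGORITHM}

\subsection{Steps of the Algorithm}

Algorithm \ref{alg} has a tolerance parameter $\tau\ge0$, and the choice $\tau=\mathcal C_n$ gives exactly the algorithm of \citet{guha}. A \emph{run} is any sequence of choices that it permits. The optimality gap after $k$ steps is
\[
h_k=KL(\psi^{(k)}\|\pi_n)-m_n^*.
\]

\begin{algorithm}[ht]
\caption{Frank--Wolfe boosting over $\mathcal Q_n$ with tolerance parameter $\tau$}
\label{alg}
Start from any $\psi^{(0)}\in\Gamma_n$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Put $\gamma_k=2/(k+2)$ and $s^{(k)}=\log(\psi^{(k)}/\pi_n)$.
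\item Choose $\phi^{(k+1)}\in\Gamma_n$ with $\int\phi^{(k+1)}s^{(k)}\le\inf_{\phi\in\Gamma_n}\int\phi\,s^{(k)}+\gamma_k\tau/2$.
\item Put $\psi^{(k+1)}=(1-\gamma_k)\psi^{(k)}+\gamma_k\phi^{(k+1)}$.
\end{enumerate}
\end{algorithm}

\subsection{Rate of Convergence of Algorithm 1}

Define
\[
B_n=\big(c_0(2-c_0)\big)^{-d/2}\exp\left(\frac{4M^2}{(2-c_0)\sigma_n^2}\right)-1.
\]

\noindent\textbf{Theorem 1:} \textit{For every run of algorithm \ref{alg} with $\tau=\mathcal C_n$ and every $k\ge1$,}
\begin{equation}\label{eq:main}
KL(\psi^{(k)}\|\pi_n)-m_n^*\ \le\ \frac{8B_n}{k+2}\ \le\ \frac{8(2-c_0)^{-d/2}\exp\left(\frac{4M^2}{(2-c_0)\sigma_n^2}\right)}{k+2}.
\end{equation}

\noindent\textit{Remark 1:} The inequality printed in \citet{guha} is
\begin{equation}\label{eq:printed}
h_k\le\frac{8A_n}{k+2},\qquad A_n=(2-c_0)^{-d/2}\exp\left(\frac{2M^2}{(2-c_0)\sigma_n}\right).
\end{equation}
Its exponent is meant to bound $\|\mu-\tilde\mu\|^2/(2\tilde\sigma^2-\sigma^2)$ over pairs of members of $\Gamma_n$. The maximum of this ratio is $4M^2/((2-c_0)\sigma_n^2)$. With that value, their argument yields the last expression in \eqref{eq:main}.

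\subsection{Proof of Theorem 1}

\textit{A Gaussian integral.} Let $\phi,\tilde\phi\in\Gamma_n$. The integral $\int\phi^2/\tilde\phi$ is invariant under affine changes of variable, so we may take $\tilde\phi=N(0,I_d)$ and $\phi=N(u,vI_d)$, with $\|u\|\le2M/\sigma_n$ and $1/c_0\le v\le c_0$. Completing the square,
\begin{equation}\label{eq:gauss}
\int\frac{\phi^2}{\tilde\phi}
=\frac{e^{\|u\|^2/(2-v)}}{(2\pi v^2)^{d/2}}\int e^{-\frac{2-v}{2v}\left\|x-\frac{2u}{2-v}\right\|^2}dx
=\frac{e^{\|u\|^2/(2-v)}}{(v(2-v))^{d/2}}\le B_n+1,
\end{equation}
because $v(2-v)=1-(v-1)^2$ and $|v-1|\le c_0-1$.

\medskip
\noindent\textit{One update.} Let $\psi=\sum_i\beta_i\phi_i\in\mathcal Q_n$ and $\psi^+=(1-\gamma)\psi+\gamma\phi$. By $\log x\le x-1$, convexity of $1/x$ and \eqref{eq:gauss},
\begin{equation}\label{eq:key}
KL(\psi^+\|\psi)\le\int\frac{(\psi^+-\psi)^2}{\psi}
=\gamma^2\left(\int\frac{\phi^2}{\psi}-1\right)
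\le\gamma^2\left(\sum_i\beta_i\int\frac{\phi^2}{\phi_i}-1\right)\le\gamma^2B_n.
\end{equation}
Thus $\mathcal C_n\le2B_n$, and $D_j:=KL(\psi^{(j+1)}\|\psi^{(j)})\le\gamma_j^2B_n$.

\medskip
\noindent\textit{Summation.} The equality in \eqref{eq:gibbs}, with $q=\psi^{(j+1)}$ and $\psi=\psi^{(j)}$, reads
\begin{equation}\label{eq:split}
KL(\psi^{(j+1)}\|\pi_n)=(1-\gamma_j)KL(\psi^{(j)}\|\pi_n)+\gamma_j\int\phi^{(j+1)}s^{(j)}+D_j,
\end{equation}
the first term on the right being absent for $j=0$. Every $q\in\mathcal Q_n$ is an average of members of $\Gamma_n$, so \eqref{eq:gibbs} also gives $\inf_\phi\int\phi\,s^{(j)}\le\int q\,s^{(j)}\le KL(q\|\pi_n)$. The integral in \eqref{eq:split} is therefore at most $m_n^*+\gamma_j\tau/2$, and $h_{j+1}\le\frac{j}{j+2}h_j+\gamma_j^2\tau/2+D_j$. Multiply by $(j+1)(j+2)$ and telescope:
\begin{equation}\label{eq:sum}
k(k+1)h_k\le\sum_{j=0}^{k-1}(j+1)(j+2)\left(\frac{\gamma_j^2\tau}{2}+D_j\right).
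\end{equation}
For $\tau=\mathcal C_n$, each of the $k$ summands is at most $8B_n\frac{j+1}{j+2}\le8B_n\frac{k+1}{k+2}$. This proves the first inequality in \eqref{eq:main}, and the second follows from $c_0>1$. \hfill$\square$

\section{DEPENDENCE ON THE BANDWIDTH}

This section examines the strength of theorem 1. Proofs are in the appendix.

\subsection{Optimality of the Constant}

\noindent\textbf{Proposition 1:} \textit{Let $\sigma_n\le M$ and $\pi_n=N(\mu_n,\sigma_n^2I_d)$ with $\|\mu_n\|\le M$. There are a run of algorithm \ref{alg} with $\tau=\mathcal C_n$ and an integer $k\ge1$ such that}
\[
h_k\ge\frac{B_n}{4(k+2)}.
\]

\noindent\textit{Remark 2:} For $\sigma_n\le M$, the constant $8B_n$ thus cannot be lowered by more than a factor of $32$. Since $B_n/A_n\to\infty$ as $\sigma_n\to0$, the printed bound \eqref{eq:printed} fails at small bandwidths for every fixed $M,d,c_0$. The posterior in question is a standard one. For $N(\theta_0,I_d)$ observations with $\|\theta_0\|<M$, a $N(0,I_d)$ prior on the mean and $\sigma_n^2=1/(n+1)$, the hypotheses hold with probability tending to one.

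\subsection{Rate under a Smaller Tolerance}

The run in proposition 1 is slow because its tolerance lets it stand still. With a smaller tolerance, \eqref{eq:sum} gives much more.

\medskip
\noindent\textbf{Theorem 2:} \textit{There is a constant $K_d$, depending only on $d$, such that for every $\tau\ge0$, every run of algorithm \ref{alg} and every $k\ge1$,}
\[
h_k\le\frac{2\tau+K_d(1+M/\sigma_n)^{d+2}}{k+2}.
\]

\noindent\textbf{Corollary 1:} \textit{Fix $M,d,c_0$.}
\begin{enumerate}
\item \textit{For all sufficiently small $\sigma_n$, the printed bound \eqref{eq:printed} holds for every posterior and every $k\ge1$, provided $\tau\le2A_n$. The number $2A_n$ is the curvature bound printed in \citet{guha}.}
\item \textit{If $\sigma_n\asymp n^{-1/2}$, $\tau=O(n^{1+d/2})$ and $k_n\gtrsim n^{1+d/2}$, then $h_{k_n}=O(1)$ uniformly in the data. In particular, $KL(\psi^{(k_n)}\|\pi_n)$ is bounded in probability whenever $m_n^*$ is.}
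\end{enumerate}

\noindent\textit{Remark 3:} Boundedness in probability of $m_n^*$ is the subject of a separate result, theorem 1 of \citet{guha}. We do not quote it, because as printed it holds vacuously. Let $\mu_2(\theta)$ be the second moment of the log-likelihood ratio of $\theta$ to the truth $\theta_0$. Their assumption 4, applied along unit steps, makes the Hessian of $\mu_2$ grow at most linearly, so $\mu_2(\theta)=O(\|\theta\|^3)$ at infinity. Their assumption 5 and Jensen's inequality give $\mu_2(\theta)\gtrsim\|\theta-\theta_0\|^4$, a contradiction.

\subsection{Sketch of Proof of Theorem 2}

We bound the weighted sum of the $D_j$ instead of each term. A large $D_j$ forces $\log\psi^{(j)}$ to rise where the new component has its mass. This cannot happen often, since $\log\psi^{(j)}$ stays between two fixed envelopes and falls by at most $2/j$ per step.

The argument is close to regret bounds for logarithmic loss. \citet{aw} and \citet{allw} derive Frank--Wolfe rates from weighted regret, and \citet{tiapkin} use a logarithmic loss game to maximize entropy on a finite space without smoothing it. The use of the integral of an upper envelope goes back to \citet{shtarkov}.

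\section{CONCLUDING REMARKS}

The convergence theorem for small bandwidth boosting follows from an exact identity for one update and a one-line bound on its remainder. The resulting constant is sharp up to an absolute factor. Its exponential growth in the inverse bandwidth comes from tying the tolerance to the curvature: in fixed dimension, accurate linear minimization needs only polynomially many updates. We do not address the cost of that minimization, which is in general a non-convex problem in the parameters of the component.

\section{SUPPLEMENTARY MATERIALS (APPENDIX)}

\section*{PROOF OF PROPOSITION 1}

Choose a unit vector $w$ with $\mu_n=-\|\mu_n\|w$. We first show $\mathcal C_n\ge B_n$. Take $\phi=N(Mw,c_0\sigma_n^2I_d)$ and $\psi=N(-Mw,\sigma_n^2I_d)$, a pair that gives equality in \eqref{eq:gauss}. With $\psi^+=(1-\gamma)\psi+\gamma\phi$, the function
\[
\frac{2}{\gamma^2}\left(\psi^+\log\frac{\psi^+}{\psi}-\psi^++\psi\right)
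\]
is non-negative, has integral at most $\mathcal C_n$, and tends pointwise to $(\phi-\psi)^2/\psi$ as $\gamma\to0$. Fatou's lemma gives $\mathcal C_n\ge B_n$.

Start the algorithm at $\psi^{(0)}=N(Mw,\sigma_n^2I_d)$ and put $L=M+\|\mu_n\|\in[M,2M]$. Then $s^{(0)}(\theta)$ equals $L\langle w,\theta\rangle/\sigma_n^2$ plus a constant. Returning $\psi^{(0)}$ itself in step 2 therefore misses the infimum by $E=2ML/\sigma_n^2$. Also $m_n^*=0$, since $\pi_n\in\Gamma_n$, so $h_0=L^2/(2\sigma_n^2)\ge E/4$.

Let $k=\lfloor\mathcal C_n/E\rfloor-1$. With $t=4M^2/\sigma_n^2\ge4$ we have $\mathcal C_n\ge e^t-1\ge2t\ge2E$, so $k\ge1$. At every step $j<k$ the tolerance $\mathcal C_n/(j+2)$ is at least $E$. The run may thus return $\psi^{(0)}$ each time, which leaves $\psi^{(k)}=\psi^{(0)}$. Hence
\[
(k+2)h_k\ge\frac{\mathcal C_n}{E}\cdot\frac E4\ge\frac{B_n}{4}.
\]

\section*{PROOF OF THEOREM 2}

Since $c_0<2$, every member of $\Gamma_n$, and hence of $\mathcal Q_n$, lies between
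\[
g(\theta)=(4\pi\sigma_n^2)^{-d/2}e^{-(\|\theta\|+M)^2/(2\sigma_n^2)}
\quad\text{and}\quad
G(\theta)=(2\pi\sigma_n^2)^{-d/2}e^{-(\|\theta\|-M)_+^2/(4\sigma_n^2)}.
\]
Put $Z=\int G$, $V=\int G\log(G/g)$ and $R=M/\sigma_n$. Substituting $\theta=\sigma_nx$,
\begin{equation}\label{eq:env}
V+4Z\le\int e^{-(\|x\|-R)_+^2/4}\left(4+d+(\|x\|+R)^2\right)dx\le\frac{K_d}{6}(1+R)^{d+2}
\end{equation}
for a suitable $K_d$. Indeed, the integrand is at most $4+d+9R^2$ on the ball $\|x\|\le2R$, and at most $(4+d+3\|x\|^2)e^{-\|x\|^2/16}$ outside it.

Let $V_j=\int G\log(G/\psi^{(j)})\in[0,V]$ and $r_j=\int\phi^{(j+1)}\log(\psi^{(j+1)}/\psi^{(j)})$. Then
\[
D_j=\gamma_jr_j-(1-\gamma_j)KL(\psi^{(j)}\|\psi^{(j+1)})\le\gamma_jr_j,
\]
and the envelopes give $r_0\le V$. For $j\ge1$ we have $\psi^{(j+1)}/\psi^{(j)}\ge j/(j+2)\ge e^{-2/j}$. The bracket below is therefore non-negative, and we may replace $\phi^{(j+1)}$ by $G$:
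\[
r_j\le\int\phi^{(j+1)}\left[\log\frac{\psi^{(j+1)}}{\psi^{(j)}}+\frac2j\right]\le V_j-V_{j+1}+\frac{2Z}{j}.
\]
Summation by parts, together with $2(j+1)/j\le4$, gives
\[
\sum_{j=0}^{k-1}(j+1)r_j\le V+\Big(V_1+\sum_{j=1}^{k-1}V_j-kV_k\Big)+4(k-1)Z\le(k+1)(V+4Z).
\]
Inequality \eqref{eq:sum} was derived for arbitrary $\tau$. Since $(j+1)(j+2)D_j\le2(j+1)r_j$, it yields
\[
h_k\le\frac{2\tau}{k+2}+\frac{2(V+4Z)}{k}\le\frac{2\tau+6(V+4Z)}{k+2},
\]
and \eqref{eq:env} finishes the proof.

\section*{PROOF OF COROLLARY 1}

The constant $A_n$ grows exponentially in $1/\sigma_n$, so $K_d(1+M/\sigma_n)^{d+2}\le4A_n$ for all small $\sigma_n$. If also $\tau\le2A_n$, the numerator in theorem 2 is at most $8A_n$, which proves part 1. Under the hypotheses of part 2, that numerator is $O(n^{1+d/2})$, so $h_{k_n}=O(1)$.

\end{document}
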